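\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\Omega}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\be}{\mathbf{e}}
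\newcommand{\bK}{\mathbf{K}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\err}[1]{[\![ #1 ]\!]}

\title{The PDE First, the Scheme Later: Sharp Training Thresholds for Wide Neural Operators on Reaction--Diffusion Equations with Random-Phase Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators are usually fitted to the output of a numerical solver.
Zhang recently asked whether the trained model then approximates the PDE, the numerical scheme, or only the training data, and proposed that it mimics the scheme.
We answer this question for wide two-layer ReLU networks trained by gradient descent in the kernel regime.
The equations are periodic reaction--diffusion equations in dimension $d\le3$ with a polynomial reaction of degree $q\ge2$.
The initial data have independent uniform Fourier phases and amplitudes of order $|k|^{-\gamma}$, with $\gamma>d$.
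The solver has order $p$ and starts from nodal values on a uniform mesh of size $h$, while the network reads the input on a finer grid.

Suppose that $\gamma<p$ and $(q-1)d<4$. Then the solver error $\eps_h$ is of order $h^\gamma$, and with enough samples training has two phases.
The network first comes within $o(\eps_h)$ of the PDE solution operator.
It comes within $o(\eps_h)$ of the scheme exactly when the number of steps is much larger than $\eps_h^{-2}$.
With too few samples it fits the data and never learns the scheme.
Stopped early, the network converges to the PDE at a higher order than the solver that produced all of its labels.
For the one-dimensional Fisher--KPP equation with $P_1$ elements and $\gamma=3/2$, the solver has order $3/2$, and the best order of the network is $27/14$, up to an arbitrarily small loss.
The first phase is absent for linear elements when $\gamma\ge2$, and for any predictor that sees only the nodal values of the solver.
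\end{abstract}

\section{Introduction}

A neural operator is a network that represents a map between function spaces \cite{chen1995,lu2021,li2021}.
A typical target is the map $G$ that sends the initial condition of a PDE to the solution at a later time.
Exact values of $G$ are rarely available.
One therefore samples initial conditions, runs a solver $G_h$ with mesh size $h$, and trains on the results.
Every label contains the discretization error $G_h-G$.

Much of the theory concerns approximation.
Rates are known for general operators \cite{liu2024}.
For nonlinear parabolic equations, efficient networks have been built from Picard iteration \cite{furuya2024}, spectral methods \cite{chandramoorthy2026} and finite elements \cite{zhang2026}.
These works construct a good network or study an empirical risk minimizer.
Gradient training has been analyzed in the regime of the neural tangent kernel \cite{nguyen2024,shi2026}.
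The rates in \cite{nguyen2024} assume a source condition, that is, smoothness of the target relative to the kernel.
The related problem of identifying concrete operators in the Hilbert space of a random feature model is raised in \cite{nelsen2024}.

Zhang \cite{zhang2026} asked which of three objects a trained neural operator approximates: the PDE, the scheme, or the training data.
His hypothesis is that it mimics the scheme.
A bound of the form ``network error plus solver error'' cannot decide this, because the network has to be located to a precision finer than the distance between $G$ and $G_h$.
The existing evidence points both ways.
The experiments in \cite{patel2026,flouris2026} detect the solver in trained models.
Koehler and Thuerey \cite{koehler2025} found emulators that are more accurate than their solver, and proved this effect for linear models of linear PDEs.
Their gain appears under a change of the input distribution or after several rollout steps, and they observe no one-step gain on the training distribution.

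In this work we determine which object is learned, in a model with a nonlinear PDE and infinite-dimensional inputs.
The equation is $v_t=\nu\Delta v+g(v)$ on a torus of dimension $d\le3$, where $g$ is a polynomial of degree $q\ge2$ with an invariant interval.
The inputs have random Fourier phases and amplitudes of order $|k|^{-\gamma}$, with $\gamma>d$.
The solver is an explicit scheme of order $p$ on a uniform mesh, started from nodal values.
The network has one hidden ReLU layer, polynomially large width, and sensors finer than the mesh.
It is trained by $\tau$ steps of full-batch gradient descent on $m$ samples, where $m$ is at most polynomial in $1/h$.
It is tested on the training distribution.

Suppose that $\gamma<p$ and $(q-1)d<4$.
The second condition covers Fisher--KPP for $d\le3$ and Allen--Cahn for $d=1$.
The root mean square solver error is then $\eps_h\sim h^\gamma$. Set
\begin{equation}\label{eq:exponents}
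\beta=\frac{4-(q-1)d}{2q},\qquad
\rho=\frac12+\frac{\beta}{2\gamma},\qquad
\gamma_*=\frac{3\gamma\rho}{1+\rho}=\gamma+\frac{2\gamma\beta}{3\gamma+\beta}.
\end{equation}
Theorem~\ref{thm:phases} shows that each of the three answers occurs. Here $\eps>0$ is arbitrary.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
steps & samples & the network is within $o(\eps_h)$ of\\
\hline
$h^{-\gamma/\rho-\eps}\le\tau\ll h^{-2\gamma}$ & $m/\log m\ge\tau$ & the PDE, and not the scheme\\
$\tau\gg h^{-2\gamma}$ & $m/\log m\ge\tau$ & the scheme, and not the PDE\\
$\tau\ge m^{1+\eps}\log(1/h)$ & $1\ll m\le h^{-2\gamma+\eps}$ & the training data, and not the scheme\\
\hline
\end{tabular}
\end{center}
The exponents $\gamma/\rho$ and $2\gamma$ are sharp.
In the first regime the hypothesis fails at the level of convergence orders.
At the best stopping time the network has order $\min\{p,\gamma_*\}>\gamma$, up to an arbitrarily small loss (Theorem~\ref{thm:order}).
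The hypothesis is correct for linear finite elements with $\gamma>2$, where the network learns the scheme and never the PDE (Theorem~\ref{thm:absent}).

The proof compares two spectral distributions.
Gradient descent resolves an eigenfunction of the kernel with eigenvalue $\lambda$ after about $1/\lambda$ steps.
This is the classical basis of early stopping \cite{yao2007}; see \cite{li2020} for label noise and \cite{ainslie2026} for spectral bias in operator learning.
The solver error is a deterministic function of the input, so it is eventually learned.
We show that its leading part is an aliasing term of size $h^\gamma$, located at eigenvalues of order $h^{2\gamma}$.
The main step is to show that the part of the nonlinear operator $G$ below eigenvalue $\lambda$ has size $\lambda^{\rho+o(1)}$.
This holds for every final time, with no smallness assumption on the reaction.
Since $\rho>1/2$, the PDE is resolved beyond the accuracy of the solver before the aliasing is learned.

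The paper proceeds as follows.
Section~\ref{sec:prelim} collects known results.
Section~\ref{sec:method} describes the equation, the schemes and the network.
Section~\ref{sec:analysis} contains the analysis and the main theorems.
Three auxiliary lemmas are proved in the Appendix, Section~\ref{sec:appendix}.

\section{Preliminary}\label{sec:prelim}

Let $\Om=(\R/2\pi\Z)^d$ carry the normalized measure, and let $\norm{\cdot}$ be the $L^2(\Om)$ norm.
We write $e_k(x)=e^{ik\cdot x}$, $\langle k\rangle=1+|k|$ and $\be=(1,0,\dots,0)\in\Z^d$.
Positive constants $c,C$ may depend on the fixed data of the problem and on $\eps$.
They do not depend on $h$, $\tau$, $m$ or the network size.
The notation $A\sim B$ means $cB\le A\le CB$.
Throughout, $h$ is sufficiently small and $m$ is sufficiently large.
We use the following two results.

\begin{lemma}[Empirical covariance {\cite[Lemma 3.6]{rudi2013}}]\label{lem:cov}
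Let $\Sigma$ be the uncentered covariance of a random vector in the unit ball of a separable Hilbert space, and let $\widehat\Sigma$ be the empirical covariance of $m$ independent copies.
There is an absolute constant $C_0$ such that, if $C_0m^{-1}\log(m/\delta)\le\ell\le\norm{\Sigma}$, then $\Sigma+\ell\le2(\widehat\Sigma+\ell)$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}[Backward uniqueness \cite{lions1960}]\label{lem:backward}
Let $y\in C([0,T];L^2(\Om))$ solve $y_t=\nu\Delta y+Wy$ with $\nu>0$ and $W\in L^\infty((0,T)\times\Om)$.
If $y(T)=0$, then $y(0)=0$.
\end{lemma}

\subsection{Neural operator}

We use the form $\sum_j\mathcal N_j(z)\,b_j(x)$ of Chen and Chen \cite{chen1995}.
Here $z$ lists sensor values of the input, $\mathcal N$ is the coefficient network, and the $b_j$ are output basis functions.
Our coefficient network has one hidden ReLU layer.
On unit vectors its tangent kernel is $\kappa(z\cdot z')$, where \cite{jacot2018,bietti2019}
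\begin{equation}\label{eq:kappa}
\kappa(x)=\frac x2+\frac{\sqrt{1-x^2}+2x\arcsin x}{2\pi}=\sum_{J\ge0}\kappa_Jx^J.
\end{equation}
The Taylor series of the square root and of $\arcsin$ give $\kappa_J\sim(1+J)^{-3/2}$ for even $J$, $\kappa_1=1/2$, and $\kappa_J=0$ for odd $J\ge3$.
Also $\kappa(1)=1$, and $\kappa$ is $\frac12$-H\"older continuous on $[-1,1]$.

\section{Methodology}\label{sec:method}

\subsection{Semilinear parabolic problem and input distribution}

Fix $\nu,T>0$. Let $G$ map the initial value of
\begin{equation}\label{eq:pde}
v_t=\nu\Delta v+g(v)\quad\text{in }\Om\times(0,T)
\end{equation}
to the solution at time $T$.
Let $\Z^d_+$ contain one element of each pair $\pm k\ne0$.
Let $\mu$ be the uniform measure on the group $\Theta=(\R/2\pi\Z)^{\Z^d_+}$.
For $\theta\in\Theta$ put $\theta_{-k}=-\theta_k$ and $\theta_0=0$. The input is
\[
v_\theta=\sum_{k\in\Z^d}a_ke^{i\theta_k}e_k .
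\]

\begin{assumption}[Equation and inputs]\label{ass:pde}
We have $d\le3$, and $g(y)=\sum_{j=0}^qg_jy^j$ is a real polynomial of degree $q\ge2$ with $g(y_-)\ge0\ge g(y_+)$ for some $y_-<y_+$.
The amplitudes satisfy $a_k=a_{-k}\sim|k|^{-\gamma}$ for $k\neq0$, with $\gamma>d$.
Both numbers $a_0\pm\sum_{k\ne0}a_k$ lie in $[y_-,y_+]$.
\end{assumption}

Examples are Fisher--KPP, $g(y)=y-y^2$ on $[0,1]$, and Allen--Cahn, $g(y)=y-y^3$ on $[-1,1]$.
We write $G(\theta)$ for $G(v_\theta)$.
For $f:\Theta\to L^2(\Om)$ we set $\norm f_\mu^2=\int\norm{f(\theta)}^2d\mu$.

Fix $s$ with $\max\{d/2,\gamma-1-d/4\}<s<\gamma-d/2$.
Let $\calK$ be the set of functions $a_0+\sum_{k\ne0}z_ka_ke_k$ with $|z_k|\le1$ and $z_{-k}=\bar z_k$.
It contains the inputs and their truncations.
It is convex, and it is compact in $H^s(\Om)\subset C(\Om)$.

\begin{lemma}[Basic bounds for the flow]\label{lem:flow}
Suppose Assumption~\ref{ass:pde} holds.
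Let $\calU$ be the set of complex continuous functions at uniform distance less than $\delta_0$ from $C(\Om;[y_-,y_+])$, with $\delta_0$ small.
\begin{enumerate}[label=(\alph*)]
\item Solutions with data in $\calU$ exist on $[0,T]$, are uniformly bounded, and depend holomorphically on the data.
\item If $u,u+f\in\calU$, then
\[
\norm{DG(u)e_k}\le C\langle k\rangle^{-2},\quad
\norm{DG(u)f}\le C\norm f_{H^{-1}},\quad
\norm{G(u+f)-G(u)-DG(u)f}\le C\norm f_{H^{-1}}^2 .
\]
\item For data in $\calU$ that are bounded in $H^s$, and $0\le r<s+2$, the solution satisfies
$\norm{v(t)}_{H^r}+\norm{g(v(t))}_{H^r}\le Ct^{-(r-s)_+/2}$.
\item $G$ is injective on $\calK$, and $DG(u)$ is injective for every $u\in\calK$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:flow}.

\subsection{Space and temporal discretizations}

Let $N$ be odd, $h=2\pi/N$ and $\Lambda=\{k\in\Z^d:|k|_\infty<N/2\}$.
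Let $[k]\in\Lambda$ be the representative of $k$ modulo $N\Z^d$.
We identify nodal values with their trigonometric interpolant in $\calP_N=\operatorname{span}\{e_k:k\in\Lambda\}$.
The interpolation operator is $I_Ne_k=e_{[k]}$.
With $T=N_t\dt$, the solver is
\begin{equation}\label{eq:scheme}
U^0=I_Nv_\theta,\qquad U^{j+1}=U^j-\dt\,D_hU^j+\dt\,g_h(U^j),\qquad G_h(\theta)=R_hU^{N_t}.
\end{equation}
Here $R_h:\calP_N\to L^2(\Om)$ is a linear reconstruction, $D_he_k=d_h(k)e_k$, and
\[
g_h\Bigl(\sum_{k\in\Lambda}u_ke_k\Bigr)=g_0+\sum_{j=1}^qg_j\sum_{k_1,\dots,k_j\in\Lambda}M_h(k_1,\dots,k_j)\,u_{k_1}\cdots u_{k_j}\,e_{[k_1+\dots+k_j]} .
\]

\begin{assumption}[Stable scheme of order $p$]\label{ass:scheme}
The maps $D_h,g_h,R_h$ preserve real functions. For some $p\ge2$,
\begin{gather*}
d_h(k)\ge c|k|^2,\qquad \bigl|d_h(k)-\nu|k|^2\bigr|\le Ch^p|k|^{p+2},\qquad |M_h(k_1,\dots,k_j)-1|\le Ch^p\max_i|k_i|^p,\\
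\norm{R_hf-f}\le Ch^r\norm f_{H^r}\quad\text{for }f\in\calP_N,\ 0\le r\le p .
\end{gather*}
The time step satisfies $\dt\le Ch^p$ and the CFL condition $\dt\max_\Lambda d_h\le c_0$, with a fixed $c_0<2$.
\end{assumption}

\begin{remark}[Examples]\label{rem:fem}
Fourier collocation has $M_h=1$, $R_h=I$ and $d_h(k)=\nu|k|^2$, so any $p$ is allowed with a suitable time step.

By the \emph{finite element scheme} we mean the periodic version of the scheme in \cite{zhang2026}.
It uses $Q_1$ elements ($P_1$ for $d=1$), the consistent mass matrix, exact quadrature, nodal initial values and forward Euler.
It satisfies Assumption~\ref{ass:scheme} with $p=2$.
Indeed, let $\phi_k=R_he_k$ be the nodal interpolant of $e_k$ in the finite element space $V_h$.
Its Fourier support lies in $k+N\Z^d$.
Hence the Galerkin equations take the form \eqref{eq:scheme}, with
\[
d_h(k)=\nu\sum_{i=1}^d\frac{6(1-\cos hk_i)}{h^2(2+\cos hk_i)},\qquad
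M_h(k_1,\dots,k_j)=\frac{(\phi_{k_1}\cdots\phi_{k_j},\phi_\xi)}{\norm{\phi_\xi}^2},\quad \xi=[k_1+\dots+k_j].
\]
We have $|\phi_k|\le1$, $\norm{\phi_k}^2\ge3^{-d}$ and $\norm{\phi_k-e_k}_{L^\infty}\le Ch^2|k|^2$.
These facts show that $M_h$ is bounded, and they give the estimate for $M_h-1$ when $k_1+\dots+k_j\in\Lambda$.
In the remaining case $h\max_i|k_i|\ge c$, so boundedness suffices.
The bound for $R_h$ follows because the functions $\phi_k-e_k$, $k\in\Lambda$, are orthogonal.
\end{remark}

The next lemma is an error estimate for nonsmooth data, of the type studied in \cite{thomee2006}.
It is proved in Appendix~\ref{app:consistency}.

\begin{lemma}[Error for resolved data]\label{lem:consistency}
Suppose Assumptions~\ref{ass:pde} and~\ref{ass:scheme} hold. Let $0\le r\le p$ and $r<s+2$.
There is $\delta_1>0$ such that $\norm{G_h(u)-G(u)}\le Ch^r$ for all complex $u\in\calP_N$ at $H^s$ distance less than $\delta_1$ from $\calK$.
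\end{lemma}

\subsection{Network structure and training}

The sensors $x_j$ form a uniform grid of $N_s^d$ points.
With $R_0^2=1+\sum_ka_k^2$, the network input is
\[
z(\theta)=R_0^{-1}\bigl(1,\ (N_s^{-d/2}v_\theta(x_j))_j\bigr).
\]
Let $Y_h$ be the space of real functions in $R_h\calP_N$. For finite elements $Y_h=V_h$.
We take a fixed orthonormal basis of $Y_h$ as the output basis, and use it to identify $Y_h$ with a Euclidean space.
The network of even width $P$ is
\[
\calG(\theta)=P^{-1/2}\sum_{i=1}^Pc_i\relu\bigl(w_i\cdot z(\theta)\bigr),\qquad c_i\in Y_h .
\]
Initially the pairs $(c_i,w_i)$, $i\le P/2$, are independent standard Gaussian vectors, and $(c_{i+P/2},w_{i+P/2})=(-c_i,w_i)$.
The initial network is therefore zero.

Draw $\theta^1,\dots,\theta^m$ independently from $\mu$, and put $\norm f_m^2=\frac1m\sum_l\norm{f(\theta^l)}^2$.
We train all $c_i$ and $w_i$ by gradient descent on $\frac12\norm{\calG-G_h}_m^2$, with a fixed step size $\eta\in(0,1]$ and the convention $\relu'(0)=0$.
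Let $\calG_\tau$ be the network after $\tau\ge1$ steps.
The network is given no information about the PDE other than these labels.

\begin{definition}\label{def:learn}
Put $E_h=G_h-G$ and $\eps_h=\norm{E_h}_\mu$.
For a random $f$ put $\err f=(\E\min\{1,\norm f_\mu^2\})^{1/2}$, where $\E$ averages over the sample and the initialization.
Let $h\to0$, with $\tau=\tau(h)$ and $m=m(h)\to\infty$.
The network \emph{learns the PDE} if $\err{\calG_\tau-G}=o(\eps_h)$.
It \emph{learns the scheme} if $\err{\calG_\tau-G_h}=o(\eps_h)$.
\end{definition}

The cutoff at $1$ limits the effect of rare events.
Since $\err\cdot$ satisfies the triangle inequality, the two outcomes exclude each other.

As $N_s\to\infty$, the product $z(\theta)\cdot z(\theta')$ tends to $X(\theta-\theta')$, where
\[
X(\theta)=\sum_{k\in\Z^d}\pi_ke^{i\theta_k},\qquad \pi_0=\frac{1+a_0^2}{R_0^2},\qquad\pi_k=\frac{a_k^2}{R_0^2}\quad(k\ne0).
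\]
Set $K(\theta,\theta')=\kappa(X(\theta-\theta'))$. For a label function $f$ define $\calT f=F_\tau$ by
\begin{equation}\label{eq:kgd}
F_0=0,\qquad F_{j+1}=F_j-\frac\eta m\sum_{l=1}^mK(\cdot,\theta^l)\bigl(F_j(\theta^l)-f(\theta^l)\bigr).
\end{equation}

\begin{assumption}[Network size and sample size]\label{ass:net}
We have $N_s\ge(\tau/h)^{C_*}$ and $P\ge N_s^{C_*}$, where $C_*$ is a large constant depending only on $d$ and $\gamma$.
Also $m\le h^{-A_0}$ for an arbitrary fixed $A_0$.
\end{assumption}

\begin{lemma}[Finite width]\label{lem:width}
Under Assumptions~\ref{ass:pde}--\ref{ass:net}, with probability at least $1-Ch^{2\gamma+4}$,
\[
\norm{\calG_\tau-\calT G_h}_\mu+\norm{\calG_\tau-\calT G_h}_m\le Ch^{\gamma+2}.
\]
In particular $\err{\calG_\tau-\calT G_h}\le Ch^{\gamma+2}$.
\end{lemma}

The proof, in Appendix~\ref{app:width}, follows the usual argument for wide networks \cite{du2019}.

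\section{Study and Analysis of the Trained Operator}\label{sec:analysis}

Assumptions~\ref{ass:pde} and~\ref{ass:scheme} are in force in all the lemmas and propositions of this section.

\subsection{Preparation for analysis: eigenvalues of the kernel}

The characters of $\Theta$ are $\chi_n(\theta)=\exp(i\sum_{k\in\Z^d_+}n_k\theta_k)$, where $n$ is a finitely supported integer sequence.
Define $\iota_k$ by $\chi_{\iota_k}(\theta)=e^{i\theta_k}$.
Consider the random walk that takes the step $\iota_k$ with probability $\pi_k$, and let $\pi^{*J}$ be its law after $J$ steps.
Then $X^J=\sum_n\pi^{*J}(n)\chi_n$, so
\[
K(\theta,\theta')=\sum_n\lambda_n\chi_n(\theta)\overline{\chi_n(\theta')},\qquad
\lambda_n=\sum_J\kappa_J\pi^{*J}(n)>0,\qquad\sum_n\lambda_n=1 .
\]
Let $L$ be the integral operator with kernel $K$, so that $L\chi_n=\lambda_n\chi_n$.
For $f=\sum_n\hat f(n)\chi_n$, with scalar or $L^2(\Om)$ values, define
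\[
\norm f_{\calH^\sigma}^2=\sum_n\lambda_n^{-2\sigma}\norm{\hat f(n)}^2,\qquad
\norm f_{\le\lambda}^2=\sum_{\lambda_n\le\lambda}\norm{\hat f(n)}^2 .
\]
The space $\calH^{1/2}$ is the reproducing kernel Hilbert space of $K$.

\begin{lemma}\label{lem:eig}
\begin{enumerate}[label=(\alph*)]
\item For every $A>0$ we have $\mu(|X|>1-\delta)\le C_A\delta^A$.
\item $\lambda_{\iota_k}\ge c\langle k\rangle^{-2\gamma}$.
If $n$ has nonzero entries at $j\le q$ distinct modes $k_1,\dots,k_j$, then $\lambda_n\le C\prod_i|k_i|^{-2\gamma}$.
\item $\sum_{n'}\lambda_{n'}\lambda_{n-n'}\le C\lambda_n$. In particular $\lambda_{n+n'}\ge c\lambda_n\lambda_{n'}$.
\item Fix $\delta>0$ and a finite set of modes. Then $\lambda_n\ge ce^{-\delta|n|}$ for all $n$ supported on that set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $X\ge2\pi_0-1>-1$, and $1-X\ge2\pi_k(1-\cos\theta_k)$ for each $k\in\Z^d_+$.
For small $\delta$, the event therefore confines any fixed number of phases to intervals of length $C\sqrt\delta$.

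(b) The lower bound is the term $J=1$.
A path ending at $n$ contains a step of a prescribed sign in each direction $k_i$.
Choosing the positions of these steps gives
$\pi^{*J}(n)\le J^j\prod_i\pi_{k_i}\cdot\sup\pi^{*(J-j)}$.
By (a), $\sup\pi^{*J}\le\int|X|^Jd\mu$ decays faster than any power of $J$. Now sum over $J$.

(c) Since $\pi^{*(J+1)}\ge\pi_0\pi^{*J}$, we have $\lambda_n\sim\sum_J(1+J)^{-3/2}\pi^{*J}(n)$.
The claim follows from
$\sum_{I\le J}(1+I)^{-3/2}(1+J-I)^{-3/2}\le C(1+J)^{-3/2}$.

(d) Fix $k\ne0$ and $\delta>0$. Then
\[
\sum_{j\in\Z}\pi^{*J}(j\iota_k)e^{\delta j}=\int\bigl(X-2\pi_k\cos\theta_k+2\pi_k\cosh\delta\bigr)^Jd\mu .
\]
The function in parentheses is real and continuous, and it exceeds $1$ at $\theta=0$.
The right side thus grows exponentially along even $J$.
Hence $\sum_j\lambda_{j\iota_k}e^{\delta j}=\infty$ for every $\delta>0$, and $\limsup_{j\to\infty}\lambda_{j\iota_k}^{1/j}=1$.
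By (c) and Fekete's lemma, the limit exists.
Applying (c) to the finitely many coordinates of $n$ finishes the proof.
\end{proof}

\subsection{Spectral distribution of the solution operator}

We now show that $\rho$ in \eqref{eq:exponents} is the critical source exponent of $G$.
The initial value $v_\theta(x)$ does not even belong to $\calH^{1/2}$, so the regularity has to come from the flow.
For short times we use a time-weighted iteration in the style of Fujita and Kato \cite{fujita1964}.
To reach time $T$ we adapt the splitting used in proofs of Wiener's lemma \cite{newman1975}.
Lemma~\ref{lem:eig}(d) plays the role of the Gelfand--Raikov--Shilov condition \cite{gelfand1964}.

\begin{proposition}\label{prop:source}
If $(q-1)d<4$, then $G\in\calH^\sigma$ for every $\sigma\in[1/2,\rho)$.
\end{proposition}

\begin{proof}
Since $2\sigma\ge1$, Lemma~\ref{lem:eig}(c) gives $\sum_{n'}\lambda_{n'}^{2\sigma}\lambda_{n-n'}^{2\sigma}\le C\lambda_n^{2\sigma}$.
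By the Cauchy--Schwarz inequality, scalar functions satisfy
\begin{equation}\label{eq:algebra}
\frac{|\widehat{f_1f_2}(n)|^2}{\lambda_n^{2\sigma}}\le C\sum_{n'}\frac{|\hat f_1(n')|^2}{\lambda_{n'}^{2\sigma}}\,\frac{|\hat f_2(n-n')|^2}{\lambda_{n-n'}^{2\sigma}} .
\end{equation}
Thus the scalar space $\calH^\sigma$ is a Banach algebra.
Also $\sup|f|\le\norm f_{\calH^\sigma}$, because $\sum_n\lambda_n^{2\sigma}\le1$.
Let $V(t,x,\theta)$ be the solution of \eqref{eq:pde} with data $v_\theta$.

\medskip
\emph{Step 1: short times.}
Put $\xi(n)=\sum_kn_kk\in\Z^d$.
Call a continuous function $f(x,\theta)$ equivariant if $f(x,\theta)=f(0,(\theta_k+k\cdot x)_k)$.
Its expansion then has the form $\sum_nf_ne_{\xi(n)}(x)\chi_n(\theta)$. Define
\[
|f|_\xi^2=\sum_{\xi(n)=\xi}\lambda_n^{-2\sigma}|f_n|^2 .
\]
The input is equivariant, and products and the heat semigroup preserve equivariance.
The semigroup multiplies $|f|_\xi$ by $e^{-\nu t|\xi|^2}$, and \eqref{eq:algebra} gives
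\[
|f_1f_2|_\xi^2\le C\sum_{\xi'}|f_1|_{\xi'}^2|f_2|_{\xi-\xi'}^2 .
\]
Let $\omega_t(\xi)=(1+t|\xi|^2)^{-1}$. For $d\le3$ and $0<t'\le t\le1$,
\begin{equation}\label{eq:weights}
\sum_{\xi'}\omega_t(\xi')^2\omega_t(\xi-\xi')^2\le Ct^{-d/2}\omega_t(\xi)^2,\qquad
e^{-\nu(t-t')|\xi|^2}\omega_{t'}(\xi)\le C\omega_t(\xi).
\end{equation}
For the first bound, note that one of $|\xi'|$ and $|\xi-\xi'|$ is at least $|\xi|/2$, and that $\sum_\xi\omega_t(\xi)^2\le Ct^{-d/2}$.

Put $\alpha=\gamma(2\sigma-1)\in[0,\beta)$. By Lemma~\ref{lem:eig}(b),
\[
|e^{\nu t\Delta}v_\theta|_\xi\le C\langle\xi\rangle^\alpha e^{-\nu t|\xi|^2}\le C_1t^{-\alpha/2}\omega_t(\xi).
\]
Suppose that an equivariant $f$ satisfies $|f(t)|_\xi\le2C_1t^{-\alpha/2}\omega_t(\xi)$ for $0<t\le t_0$.
The product estimate and \eqref{eq:weights} give
\[
|g(f(t))|_\xi\le Ct^{-\alpha'}\omega_t(\xi),\qquad\alpha'=\frac{q\alpha}2+\frac{(q-1)d}4 .
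\]
The condition $\alpha<\beta$ says exactly that $\alpha'<1$. Therefore
\[
\Bigl|\int_0^te^{\nu(t-t')\Delta}g(f(t'))\,dt'\Bigr|_\xi\le Ct^{1-\alpha'}\omega_t(\xi)\le C_1t^{-\alpha/2}\omega_t(\xi)
\]
for $t\le t_0$, provided $t_0\le\min\{1,T\}$ is small.
So all Picard iterates satisfy the bound assumed for $f$.
For small $t_0$ they converge uniformly to $V$, and Fatou's lemma passes the bound to $V$.
In particular $\sum_\xi|V(t_0)|_\xi^2<\infty$.

\medskip
\emph{Step 2: from $t_0$ to $T$.}
Write $V(t_0)=V_1+V_2$, where $V_1$ is a finite partial sum of the expansion and $V_2$ has norm at most $\delta<\delta_0/2$ in $C(\Om;\calH^\sigma)$.
The function $V_1$ depends on finitely many phases.
Replace these phases by complex variables $\theta'$.
For real $\theta'$, the function $V_1(\cdot,\theta')$ is within $\delta$ of $C(\Om;[y_-,y_+])$.
Hence $V_1(\cdot,\theta')\in\calU$ on a strip $|\operatorname{Im}\theta'|<\delta'$.

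Let $W(t,x,\theta')$ solve \eqref{eq:pde} with $W(t_0)=V_1$.
By Lemma~\ref{lem:flow}(a), $W$ is holomorphic in $\theta'$, with a bound that does not depend on $\delta$.
For fixed $\theta'$ consider, in the algebra $C(\Om;\calH^\sigma)$, the equation
\[
Z(t)=e^{\nu(t-t_0)\Delta}V_2+\int_{t_0}^te^{\nu(t-t')\Delta}\sum_{j=1}^q\frac{g^{(j)}(W(t'))}{j!}\,Z(t')^j\,dt' .
\]
The coefficients are bounded scalar functions, and the semigroup is a contraction on this algebra.
Thus $\norm{Z(t)}\le\delta+C\int_{t_0}^t\norm{Z}$ in the algebra norm as long as $\norm Z\le1$, with $C$ independent of $\delta$.
Fix $\delta<e^{-CT}$.
Then $Z$ exists up to time $T$, and it is bounded and holomorphic in $\theta'$.

The function $W(T)+Z(T)$ is periodic in $\theta'$, and bounded and holomorphic on the strip.
It therefore equals $\sum_n\Phi_n\chi_n(\theta')$, where the norms of $\Phi_n\in C(\Om;\calH^\sigma)$ decay exponentially in $|n|$.
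Evaluation at $\theta$ is a continuous homomorphism of $\calH^\sigma$.
It turns $W+Z$ into the solution with value $V_1(\cdot,\theta')+V_2(\cdot,\theta)$ at $t_0$.
Taking $\theta'=\theta$ gives
\[
V(T)=\sum_n\chi_n\Phi_n .
\]
By Lemma~\ref{lem:eig}(d), the norms $\norm{\chi_n}_{\calH^\sigma}=\lambda_n^{-\sigma}$ grow more slowly than any exponential.
Hence the series converges in $C(\Om;\calH^\sigma)$.
Integration over $x$ proves the claim.
\end{proof}

The matching lower bound comes from $q$ high modes that interact to produce a low mode.
It needs no restriction on $(q-1)d$.

\begin{proposition}\label{prop:tail}
We have $\norm G_{\le\lambda}\ge c\lambda^\rho$ for $0<\lambda\le1$.
\end{proposition}

\begin{proof}
Let $R$ be large.
Choose distinct $k_1,\dots,k_{q-1}\in[2R,3R]^d\cap\Z^d$, and put $k_q=\be-\sum_{i<q}k_i$.
Then $R<|k_i|_\infty\le CR$, and $k_i\ne\pm k_j$ for $i\ne j$.
There are at least $cR^{d(q-1)}$ such sets.
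Put $S=\nu\sum_i|k_i|^2\sim R^2$. We claim that, uniformly in $u\in\calK$,
\begin{equation}\label{eq:Dq}
D^qG(u)[e_{k_1},\dots,e_{k_q}]=q!\,g_q\,S^{-1}DG(u)e_{\be}+O(R^{-4}).
\end{equation}

Let $v$ be the solution with data $u$.
For $I\subset\{1,\dots,q\}$ let $y_I$ be its mixed derivative in the directions $e_{k_i}$, $i\in I$.
Duhamel's formula gives $y_{\{i\}}=e^{-\nu|k_i|^2t}e_{k_i}+O(R^{-2})$ uniformly on $[0,T]\times\Om$.
For $|I|\ge2$, the function $y_I$ has zero initial value and solves
\[
\bigl(\partial_t-\nu\Delta-g'(v)\bigr)y_I=\sum g^{(j)}(v)\,y_{I_1}\cdots y_{I_j},
\]
where the sum runs over the partitions of $I$ into $j\ge2$ blocks.
By induction each factor is $O(e^{-\nu R^2t}+R^{-2})$, and so $y_I=O(R^{-2})$.

Now take $I=\{1,\dots,q\}$.
A partition with a block of size at least two contributes $O(R^{-4})$ in $L^1(0,T;L^\infty)$.
The partition into single elements contributes $q!\,g_qe^{-St}e_{\be}$, with an error of the same size.
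The propagator $\Gamma(t,t')$ of the linearized equation satisfies
\[
\Gamma(T,t)e_{\be}-\Gamma(T,0)e_{\be}=\Gamma(T,t)\bigl(e_{\be}-\Gamma(t,0)e_{\be}\bigr)=O(t).
\]
Integrating against $e^{-St}$ gives \eqref{eq:Dq}.

Let $u$ be $v_\theta$ with the modes $\pm k_1,\dots,\pm k_q$ removed.
Expand $G$ around $u$, multiply by $\prod_ie^{-i\theta_{k_i}}$, and integrate over these $q$ phases.
Only one monomial of degree at most $q+1$ survives, and the result is
\[
a_{k_1}\cdots a_{k_q}\,D^qG(u)[e_{k_1},\dots,e_{k_q}]+O(R^{-\gamma(q+2)}).
\]
Let $v^R_\theta$ be the truncation of $v_\theta$ to $|k|_\infty\le R$.
Since $\gamma>1$ and $u-v_\theta^R\to0$ uniformly, this expression equals
\[
a_{k_1}\cdots a_{k_q}S^{-1}\bigl(q!\,g_q\,DG(v_\theta^R)e_{\be}+o(1)\bigr).
\]
The same formula holds after integrating over all remaining phases with $|k|_\infty>R$.
By Lemma~\ref{lem:flow}(d) and compactness, $\norm{DG(\cdot)e_{\be}}\ge c$ on $\calK$.

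Consider the indices $n=\sum_i\iota_{k_i}+n'$, with $n'$ supported in $|k|_\infty\le R$.
We have shown that the projection of $G$ onto these characters has norm at least $cR^{-\gamma q-2}$.
Different sets $\{k_i\}$ give disjoint families of indices, and $\lambda_n\le CR^{-2\gamma q}$ on all of them by Lemma~\ref{lem:eig}(b).
Hence
\[
\norm G_{\le CR^{-2\gamma q}}^2\ge cR^{d(q-1)-2\gamma q-4}=c\,(R^{-2\gamma q})^{2\rho}.
\]
This proves the claim for small $\lambda$. Monotonicity in $\lambda$ gives the rest.
\end{proof}

\subsection{Numerical error}

Split $v_\theta=v^\lo+v^\hi$ into its modes inside and outside $\Lambda$. Define
\[
A_h(\theta)=\sum_{k\notin\Lambda}a_ke^{i\theta_k}\,DG(v^\lo)e_{[k]},\qquad\delta_h=h^p+h^{\gamma+1-d/4}.
\]
The term $A_h$ is the linear response of the PDE to the modes that the mesh aliases to lower ones.
Let $\Pi$ be the conditional expectation given the phases in $\Lambda$. Then $\Pi A_h=0$.

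\begin{lemma}\label{lem:alias}
\begin{enumerate}[label=(\alph*)]
\item $\norm{E_h-A_h}_\mu+\norm{G-\Pi G}_\mu\le C\delta_h$, and $\sup_\theta\norm{E_h(\theta)}\le Ch$.
\item $\norm{A_h}_\mu\sim h^\gamma$, and $\hat A_h(n)=0$ unless $\lambda_n\le Ch^{2\gamma}$.
\item For each $\delta>0$ there is $c_\delta>0$ such that $\norm{A_h}_{\le c_\delta h^{2\gamma}}\le\delta h^\gamma$ for small $h$.
\item If $\gamma>p$, then for each $\delta>0$ there is $c_\delta>0$ such that $\norm{E_h}_{\le c_\delta}\le\delta h^p$ for small $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $k\notin\Lambda$ as $k=\xi+jN$, with $\xi\in\Lambda$ and $j\in\Z^d\setminus\{0\}$.
Then $a_k\le Ch^\gamma|j|^{-\gamma}$.

(a) Since $\gamma>d$, every Fourier coefficient of $I_Nv^\hi$ is $O(h^\gamma)$.
Thus, uniformly in $\theta$,
\[
\norm{I_Nv^\hi}_{H^s}\le Ch^{\gamma-s-d/2}\to0,\qquad
\norm{I_Nv^\hi}_{H^{-1}}^2+\norm{v^\hi}_{H^{-1}}^2\le Ch^{2\gamma-d+1}\le Ch^{\gamma+1}.
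\]
Apply Lemma~\ref{lem:consistency} with $r=\min\{p,\max\{2,\gamma+1-d/4\}\}$.
It gives $\norm{G_h(\theta)-G(I_Nv_\theta)}\le C\delta_h$.
By Lemma~\ref{lem:flow}(b),
\begin{equation}\label{eq:two-expansions}
G(I_Nv_\theta)=G(v^\lo)+A_h+O(h^{\gamma+1}),\qquad
G(v_\theta)=G(v^\lo)+DG(v^\lo)v^\hi+O(h^{\gamma+1}).
\end{equation}
Both linear terms are uniformly $O(h^{(\gamma+1)/2})$, which gives the uniform bound on $E_h$.
Given the phases in $\Lambda$, the functions $e^{i\theta_k}$, $k\notin\Lambda$, are orthonormal. Hence
\[
\norm{DG(v^\lo)v^\hi}_\mu^2\le C\sum_{k\notin\Lambda}a_k^2|k|^{-4}\le Ch^{2\gamma+4-d}\le C\delta_h^2 .
\]
This proves the bound on $E_h-A_h$.
It also gives $\norm{G-\Pi G}_\mu\le\norm{G-G(v^\lo)}_\mu\le C\delta_h$.

(b) The terms of $A_h$ are orthogonal.
The term with index $(\xi,j)$ has squared norm at most $Ch^{2\gamma}|j|^{-2\gamma}\langle\xi\rangle^{-4}$, which is summable because $d\le3$.
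The term $k=N\be$ has norm at least $ch^\gamma$, by Lemma~\ref{lem:flow}(d) and compactness.
Each character in $A_h$ involves a mode outside $\Lambda$, so Lemma~\ref{lem:eig}(b) gives the bound on $\lambda_n$.

(c) By the same summability, a fixed finite set of pairs $(\xi,j)$ accounts for $A_h$ up to $\delta h^\gamma/2$.
For these pairs, $DG(v^\lo)e_\xi\to DG(v_\theta)e_\xi$ uniformly as $h\to0$.
The limits can be approximated in $\norm\cdot_\mu$ by finite sums of characters $\chi_{n'}$.
So $A_h$ is within $\delta h^\gamma$ of a combination of characters with index $\iota_{\xi+jN}+n'$, where $(\xi,j,n')$ lies in a finite set independent of $h$.
By Lemma~\ref{lem:eig}(b) and (c), their eigenvalues exceed $c_\delta h^{2\gamma}$.

(d) Put $\Phi_h(u)=h^{-p}(G_h(u)-G(u))$.
Lemma~\ref{lem:consistency} applies with $r=p$, so $\Phi_h$ is holomorphic and uniformly bounded on the set described there.
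By Cauchy's estimate it is uniformly Lipschitz in $H^s$ on the convex set of $u\in\calP_N$ within $\delta_1/2$ of $\calK$.
By \eqref{eq:two-expansions} and (b), $h^{-p}E_h=\Phi_h(I_Nv_\theta)+o(1)$ in $\norm\cdot_\mu$.
For a large fixed $R$ and small $h$, this is within $\delta/2$ of $\Phi_h(v_\theta^R)$.
The last function depends on finitely many phases, with a Lipschitz constant independent of $h$.
By Parseval's identity it is within $\delta/2$ of its partial sum over a fixed finite set of characters.
\end{proof}

In particular, $\eps_h\sim h^\gamma$ when $\gamma<p$.

\subsection{Gradient descent with finitely many samples}

Put $\varphi(x)=1-(1-\eta x)^\tau$.
With infinitely many samples, $\calT$ would equal $\varphi(L)$.
The next lemma controls the effect of sampling.

\begin{lemma}\label{lem:sample}
Fix $\eps>0$ and put $\tau_*=\min\{\tau,m^{1+\eps}\}$.
There is an event $\calE$, depending only on the sample and of probability at least $1-Cm^{-2}$, with the following properties.
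\begin{enumerate}[label=(\alph*)]
\item On $\calE$, for $\sigma\in[1/2,1]$,
\begin{gather*}
\norm{\calT f-f}_\mu\le C\Bigl(\frac1\tau+\frac{\log m}m\Bigr)^\sigma\norm f_{\calH^\sigma},\qquad
\norm{\calT f}_\mu^2\le C\Bigl(1+\frac{\tau_*\log m}m\Bigr)\norm f_m^2,\\
\norm{\calT f-f}_m\le\exp(-\eta\tau m^{-1-\eps})\norm f_m .
\end{gather*}
\item If $\tau\le m/\log m$, then $\E\bigl[1_\calE\norm{\calT f-\varphi(L)f}_\mu^2\bigr]\le C(\tau/m)\norm f_\mu^2$.
\item The operator $\Psi f=\E[\calT f\mid\calE]$ satisfies $\Psi\chi_n=\psi_n\chi_n$, where
\[
c\min\{1,\tau\lambda_n,m\lambda_n\}\le\psi_n\le\min\{\varphi(\lambda_n),\tau_*\lambda_n\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\calT$ acts separately on each output coordinate, so it suffices to treat scalar $f$.
Let $H=\calH^{1/2}$.
Let $\Sigma$ and $\widehat\Sigma$ be the covariance and the empirical covariance of the unit vectors $K(\cdot,\theta)\in H$.
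Then $\Sigma$ is the restriction of $L$ to $H$, and
$\norm f_\mu=\norm{\Sigma^{1/2}f}_H$, $\norm f_m=\norm{\widehat\Sigma^{1/2}f}_H$.
Let $\bK$ be the matrix with entries $K(\theta^i,\theta^l)/m$.
With $\ell=3C_0\log m/m$, let $\calE$ be the event that
\[
\Sigma+\ell\le2(\widehat\Sigma+\ell)\quad\text{and}\quad\bK\ge m^{-1-\eps}I .
\]

The first condition fails with probability at most $m^{-2}$, by Lemma~\ref{lem:cov}.
By Lemma~\ref{lem:eig}(a), with probability at least $1-Cm^{-2}$ we have $|X(\theta^i-\theta^l)|\le1-m^{-\eps}$ for all $i\ne l$.
The matrices $(X(\theta^i-\theta^l)^J)_{i,l}$ are positive semidefinite.
For $J\ge J_0=m^\eps\log(2m)$ their off-diagonal entries are then at most $1/(2m)$ in modulus, so these matrices are at least $I/2$.
Hence $m\bK\ge cJ_0^{-1/2}I\ge m^{-\eps}I$, which is the second condition.

Put $Q(x)=\varphi(x)/x=\eta\sum_{j<\tau}(1-\eta x)^j$. Solving \eqref{eq:kgd} gives
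\begin{equation}\label{eq:representer}
\calT f=\frac1m\sum_{i,l}K(\cdot,\theta^i)\,Q(\bK)_{il}\,f(\theta^l),
\end{equation}
and $0\le Q(\bK)\le\tau_*I$ on $\calE$.

(a) The function $x^{2\sigma-1}$ is operator monotone. Therefore, on $\calE$,
\begin{equation}\label{eq:filter}
\norm{\Sigma^{1/2}(I-\eta\widehat\Sigma)^j\Sigma^{\sigma-1/2}}\le2\sup_{0\le x\le1}(x+\ell)^\sigma(1-\eta x)^j\le C\Bigl(\ell+\frac1{1+j}\Bigr)^\sigma .
\end{equation}
Since $f-\calT f=(I-\eta\widehat\Sigma)^\tau f$ for $f\in H$, this gives the first bound.
On the sample, $\calT f$ has the values $\varphi(\bK)(f(\theta^l))_l$.
This gives the third bound, and also $\norm{\calT f}_m\le\norm f_m$.
By \eqref{eq:representer} and $xQ(x)^2\le Q(x)$, we have $\norm{\calT f}_H^2\le\tau_*\norm f_m^2$.
The second bound now follows from $\Sigma\le2\widehat\Sigma+\ell$.

(b) Put $f_j=(I-\eta L)^jf$ and $D_j=F_j-(f-f_j)$. Then $D_0=0$ and
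\[
D_{j+1}=(I-\eta\widehat\Sigma)D_j+\eta\zeta_j,\qquad
\zeta_j=\frac1m\sum_lK(\cdot,\theta^l)f_j(\theta^l)-Lf_j .
\]
Each $\zeta_j$ is a centered average of independent vectors, so $\E\norm{\zeta_j}_H^2\le\norm f_\mu^2/m$.
Apply Minkowski's inequality and \eqref{eq:filter} with $\sigma=1/2$.
Since $\ell\le C/\tau$, the factors in \eqref{eq:filter} for $j<\tau$ sum to at most $C\sqrt\tau$.

(c) Shift all sample points by a common $\vartheta\in\Theta$.
This preserves their law and the matrix $\bK$.
It conjugates $\widehat\Sigma$ by a unitary operator that commutes with $\Sigma$, so it preserves $\calE$.
By \eqref{eq:representer}, it multiplies the coefficient of $\chi_{n'}$ in $\calT\chi_n$ by $\chi_{n-n'}(\vartheta)$.
Hence $\Psi$ is diagonal, and
\[
\psi_n=\lambda_n\,\E\bigl[u^*Q(\bK)u\mid\calE\bigr],\qquad u=m^{-1/2}(\chi_n(\theta^l))_l .
\]
Since $|u|=1$, we get $\psi_n\le\tau_*\lambda_n$.

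Let $\omega$ be the spectral measure of $\bK$ at $u$.
The expansion of $K$ gives $\lambda_nuu^*\le\bK$, so $\lambda_nu^*\bK^{-1}u\le1$.
Thus $\lambda_nx^{-1}d\omega(x)$ has mass at most $1$ and first moment $\lambda_n$.
Since $\varphi$ is concave on $[0,1]$ and $\varphi(0)=0$, Jensen's inequality gives $\psi_n\le\varphi(\lambda_n)$.

Finally, $Q$ is convex on $[0,1]$, and $Q(x)\ge c\min\{\tau,1/x\}$.
Also $\E[u^*\bK u\mid\calE]\le2\E[u^*\bK u]\le2(\lambda_n+1/m)$.
Jensen's inequality gives the lower bound for $\psi_n$.
\end{proof}

\subsection{Full error estimates for the trained network}

We first bound the distance to the PDE from both sides.
One term decreases during training, and another increases until it reaches $h^\gamma$.

\begin{theorem}[Learning curve]\label{thm:curve}
Suppose Assumptions~\ref{ass:pde} (equation and inputs), \ref{ass:scheme} (scheme) and \ref{ass:net} (sizes) hold, and $(q-1)d<4$.
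Let $\eps>0$. For every $\tau\ge1$,
\begin{equation}\label{eq:lower}
\err{\calG_\tau-G}\ge c\Bigl(\min\{\tau,m^{1+\eps}\}^{-\rho}+h^\gamma\min\{1,\tau h^{2\gamma},mh^{2\gamma}\}\Bigr)-Ch^p .
\end{equation}
If $\tau\le m/\log m$, then
\begin{equation}\label{eq:upper}
\err{\calG_\tau-G}\le C\Bigl(\tau^{-\rho+\eps}+h^\gamma\min\{1,\tau h^{2\gamma}\}+h^p+h^\gamma\sqrt{\tau/m}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\eps$ is small.
Considering $x\le h^{-\gamma_*/\rho}$ and $x\ge h^{-\gamma_*/\rho}$ separately, we find that, for $x\ge1$ and $\eps\ge0$,
\begin{equation}\label{eq:floor}
x^{-\rho(1+\eps)}+h^\gamma\min\{1,xh^{2\gamma}\}\ge h^{\gamma_*(1+\eps)} .
\end{equation}
Moreover $\gamma_*<\gamma+\beta\le\gamma+1-d/4$.
Errors of size $h^{\gamma+1-d/4}$ can therefore be absorbed in both \eqref{eq:lower} and \eqref{eq:upper}.
By Lemma~\ref{lem:width}, we may replace $\calG_\tau$ by $\calT G_h$.

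For the upper bound, write
\[
\calT G_h-G=(\calT G-G)+\bigl(\calT E_h-\varphi(L)E_h\bigr)+\varphi(L)A_h+\varphi(L)(E_h-A_h).
\]
On $\calE$, the first term is $O(\tau^{-\rho+\eps})$ by Proposition~\ref{prop:source} and Lemma~\ref{lem:sample}(a).
By Lemma~\ref{lem:sample}(b), the second has root mean square at most $C(h^\gamma+h^p)\sqrt{\tau/m}$ on $\calE$.
Since $0\le\varphi(x)\le\min\{1,\tau x\}$, Lemma~\ref{lem:alias} bounds the last two by $Ch^\gamma\min\{1,\tau h^{2\gamma}\}+C\delta_h$.
The complement of $\calE$ contributes at most $C/m\le C/\tau$.

For the lower bound, take $\eps A_0<1$.
Lemma~\ref{lem:sample}(a) and $\sup_\theta\norm{E_h}\le Ch$ show that $\norm{\calT G}_\mu$ and $\norm{\calT E_h}_\mu$ are bounded on $\calE$.
The cutoff in $\err\cdot$ then costs only a constant factor, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\err{\calT G_h-f}\ge c\norm{\Psi G_h-f}_\mu\qquad\text{for }f=G\text{ and }f=G_h .
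\end{equation}
By Lemma~\ref{lem:alias}(a) and $0\le\psi_n\le1$,
\[
\Psi G_h-G=-(I-\Psi)\Pi G+\Psi A_h+O(\delta_h).
\]
The first two terms are orthogonal, because $\Pi$ commutes with $\Psi$ and $\Pi A_h=0$.
We have $\psi_n\le1/2$ whenever $\lambda_n\le1/(2\tau_*)$.
By Proposition~\ref{prop:tail}, the first term has norm at least $c\tau_*^{-\rho}-C\delta_h$.
By Lemma~\ref{lem:alias}(b) and (c), the part of $A_h$ with $\lambda_n\ge ch^{2\gamma}$ has norm at least $ch^\gamma$.
The lower bound on $\psi_n$ now yields
\begin{equation}\label{eq:mean-lower}
\norm{\Psi G_h-G}_\mu\ge c\bigl(\tau_*^{-\rho}+h^\gamma\min\{1,\tau h^{2\gamma},mh^{2\gamma}\}\bigr)-C\delta_h .
\end{equation}
Together with \eqref{eq:jensen}, and \eqref{eq:floor} for $x=\min\{\tau,m\}$, this proves \eqref{eq:lower}.
\end{proof}

The next theorem identifies what the network learns, in the sense of Definition~\ref{def:learn}.

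\begin{theorem}[The PDE, the scheme, or the data]\label{thm:phases}
Suppose Assumptions~\ref{ass:pde}--\ref{ass:net} hold, $(q-1)d<4$ and $\gamma<p$. Then $\eps_h\sim h^\gamma$.
Fix $\eps>0$, and let $h\to0$ and $m\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $h^{-\gamma/\rho-\eps}\le\tau\le m/\log m$ and $\tau\eps_h^2\to0$, then the network learns the PDE.
Conversely, if it learns the PDE, then $\min\{\tau,m\}\,\eps_h^2\to0$, and eventually $\min\{\tau,m\}\ge h^{-\gamma/\rho+\eps}$.
\item If $\tau\le m/\log m$ and $\tau\eps_h^2\to\infty$, then the network learns the scheme.
Conversely, if it learns the scheme, then $\tau\eps_h^2\to\infty$, and eventually $m\ge h^{-2\gamma+\eps}$.
\item If $m\le h^{-2\gamma+\eps}$ and $\tau\ge m^{1+\eps}\log(1/h)$, then the training error $\norm{\calG_\tau-G_h}_m$ is $o(\eps_h)$ in probability, while $\err{\calG_\tau-G_h}\ge c\,\eps_h$.
\end{enumerate}
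\end{theorem}

\begin{proof}
Here $\delta_h=o(h^\gamma)$, so $\eps_h\sim h^\gamma$ by Lemma~\ref{lem:alias}.
We apply Theorem~\ref{thm:curve} and Lemma~\ref{lem:sample} with a parameter $\eps'$ that is small compared with $\eps$.

Under the hypotheses of (i), every term in \eqref{eq:upper} is $o(h^\gamma)$.
Conversely, if the network learns the PDE, both positive terms in \eqref{eq:lower} must be $o(h^\gamma)$.
This proves (i).

For (ii), write
\[
\calT G_h-G_h=(\calT G-G)+\bigl(\calT E_h-\varphi(L)E_h\bigr)-(I-\eta L)^\tau E_h .
\]
For $\tau\le m/\log m$ and every $\lambda>0$, the estimates used for \eqref{eq:upper} give
\begin{equation}\label{eq:to-scheme}
\err{\calG_\tau-G_h}\le C\tau^{-\rho+\eps'}+\frac{C\eps_h}{\sqrt{\log m}}+Ch^{\gamma+2}+\norm{E_h}_{\le\lambda}+e^{-\eta\tau\lambda}\eps_h .
\end{equation}
Take $\lambda=c_\delta h^{2\gamma}$ from Lemma~\ref{lem:alias}(c), and $\eps'<\rho-1/2$.
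If $\tau h^{2\gamma}\to\infty$, the right side is at most $(\delta+o(1))h^\gamma$.
Since $\delta$ is arbitrary, the network learns the scheme.

Now suppose that, along a subsequence, $\tau h^{2\gamma}$ is bounded or $m\le h^{-2\gamma+\eps}$.
By Lemma~\ref{lem:sample}(c), $1-\psi_n\ge c$ for all $n$ with $\lambda_n\le Ch^{2\gamma}$.
By Lemma~\ref{lem:alias}(a), $(I-\Pi)G_h=A_h+O(\delta_h)$. Hence
\[
\norm{\Psi G_h-G_h}_\mu\ge\norm{(I-\Psi)A_h}_\mu-C\delta_h\ge ch^\gamma .
\]
With \eqref{eq:jensen} and Lemma~\ref{lem:width}, this gives the converse in (ii) and the last claim in (iii).
The claim on the training error follows from the third bound in Lemma~\ref{lem:sample}(a) and from Lemma~\ref{lem:width}.
\end{proof}

Minimizing the learning curve gives the convergence order of the early-stopped network.

\begin{theorem}[Order after early stopping]\label{thm:order}
Suppose Assumptions~\ref{ass:pde}--\ref{ass:net} hold and $(q-1)d<4$. Let $\eps>0$.
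If $\tau=\lceil h^{-\gamma_*/\rho}\rceil$ and $m\ge\tau h^{-2\beta}$, then
\[
\err{\calG_\tau-G}\le C\bigl(h^{\gamma_*-\eps}+h^p\bigr).
\]
For all $\tau$ and $m$ we have $\err{\calG_\tau-G}\ge ch^{\gamma_*+\eps}-Ch^p$.
For the finite element scheme we also have $\err{\calG_\tau-G}\ge ch^2$, so the supremum of the attainable orders is $\min\{2,\gamma_*\}$.
\end{theorem}

\begin{proof}
For the stated choice, $\tau^{-\rho}\sim\tau h^{3\gamma}\sim h^{\gamma_*}$ and $h^\gamma\sqrt{\tau/m}\le h^{\gamma+\beta}\le h^{\gamma_*}$.
Also $\tau\le m/\log m$, since $m\le h^{-A_0}$.
The first two claims follow from Theorem~\ref{thm:curve} and \eqref{eq:floor}.

For the last claim we show that
\begin{equation}\label{eq:fem-floor}
\norm{f-G}_\mu\ge ch^2\qquad\text{for every }f:\Theta\to V_h .
\end{equation}
The map $G$ commutes with translations and is injective on $\calK$.
Since $v_\theta$ depends on $x_1$, so does $G(\theta)$.
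Hence there is $k$ with $k_1\ne0$ such that the continuous function $(G(\theta),e_k)$ is not identically zero.
The Fourier transform of the hat function shows that every $f\in V_h$ satisfies
\[
(f,e_{k+N\be})=\omega\,(f,e_k),\qquad\omega=\Bigl(\frac{k_1}{k_1+N}\Bigr)^2\sim h^2 .
\]
Therefore $\omega|(G,e_k)|\le2\norm{f-G}+|(G,e_{k+N\be})|$ at each $\theta$.
The last term is uniformly $o(h^2)$, by Lemma~\ref{lem:flow}(c) with some $r>2$.
This proves \eqref{eq:fem-floor}.
\end{proof}

\begin{remark}[Fisher--KPP with $P_1$ elements]
Let $d=1$ and $\gamma=3/2$. Then $\rho=3/4$ and $\eps_h\sim h^{3/2}$.
With enough samples, the network learns the PDE for $h^{-2-\eps}\le\tau\ll h^{-3}$ and the scheme for $\tau\gg h^{-3}$.
At $\tau\sim h^{-18/7}$ its error against the PDE is $h^{27/14+o(1)}$.
\end{remark}

\subsection{Cases without a PDE phase}

The PDE phase used three conditions: $(q-1)d<4$, $\gamma<p$, and sensors finer than the mesh.
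We show that none of them can be dropped.

\begin{theorem}\label{thm:absent}
Suppose Assumptions~\ref{ass:pde}--\ref{ass:net} hold.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma<p$, $(q-1)d\ge4$ and $\tau\le m/\log m$, then $\err{\calG_\tau-G}\ge c\,\eps_h$.
\item For the finite element scheme with $\gamma\ge2$, we have $\eps_h\sim h^2$ and $\err{\calG_\tau-G}\ge c\,\eps_h$ for all $\tau$ and $m$.
If in addition $\gamma>2$, $(q-1)d<4$ and $h^{-2/\rho-\eps}\le\tau\le m/\log m$ for some $\eps>0$, then the network learns the scheme.
\item Every measurable $\Phi:\calP_N\to L^2(\Om)$ satisfies $\norm{\Phi(I_Nv_\theta)-G}_\mu\ge ch^\gamma$.
Thus, for $\gamma<p$, no predictor that uses only the nodal values of the solver has a higher order than the solver.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\tau\le m/\log m$, the second bound in Lemma~\ref{lem:sample}(a) shows that $\norm{\calT G_h}_\mu$ is bounded on $\calE$.
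So \eqref{eq:jensen} holds.
The proof of \eqref{eq:mean-lower} did not use Proposition~\ref{prop:source}, so that bound holds too.
Now $\rho\le1/2$, and hence $\tau^{-\rho}+h^\gamma\min\{1,\tau h^{2\gamma}\}\ge h^\gamma$.
Since $\delta_h=o(h^\gamma)$, the claim follows from Lemma~\ref{lem:width}.

(ii) Lemma~\ref{lem:alias} gives $\eps_h\le Ch^2$.
The bound \eqref{eq:fem-floor} holds for every $q$, and it applies to both $G_h$ and $\calG_\tau$.
For the last claim, use \eqref{eq:to-scheme} with $\lambda=c_\delta$ from Lemma~\ref{lem:alias}(d).
The right side is at most $(\delta+o(1))h^2$.

(iii) Let $k'=(1+N)\be$ and $k''=(1-N)\be$, and put
\[
\zeta=h^{-\gamma}\bigl(a_{k'}e^{i\theta_{k'}}+a_{k''}e^{i\theta_{k''}}\bigr).
\]
The interpolant $I_Nv_\theta$ depends on the phases $\theta_{\be},\theta_{k'},\theta_{k''}$ only through $a_{\be}e^{i\theta_{\be}}+h^\gamma\zeta$.
The map $(\theta_{k'},\theta_{k''})\mapsto\zeta$ is a diffeomorphism from a neighborhood of $(0,\pi/2)$ onto a disc of fixed radius $2c_1$.
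Its Jacobian is bounded above and below, uniformly in $h$.

On the part of this neighborhood where $\zeta$ lies in the concentric disc of radius $c_1$, define $\theta\mapsto\tilde\theta$ as follows.
Increase $\theta_{\be}$ by $c_2h^\gamma$, where $c_2=c_1/a_{\be}$, and translate $\zeta$ so that $I_Nv_\theta$ is unchanged.
This map is injective and preserves Lebesgue measure in the variables $(\theta_{\be},\zeta)$.
It is thus defined on a set of measure at least $c$, and it changes $\mu$ by a bounded factor.

In $H^{-1}$ we have $v_{\tilde\theta}-v_\theta=c_2h^\gamma\,\partial v_\theta/\partial\theta_{\be}+o(h^\gamma)$.
Lemma~\ref{lem:flow}(b), (d) and compactness give $\norm{G(\tilde\theta)-G(\theta)}\ge ch^\gamma$.
The predictor takes the same value at $\theta$ and $\tilde\theta$, so its errors at these two points sum to at least $ch^\gamma$.
Integration proves the claim.
\end{proof}

\begin{remark}[Source of the gain]
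Early stopping removes the aliasing error $A_h$. We do not claim that it removes the truncation error of order $h^p$.
A solver started from $v^\lo$ instead of the nodal values would have error $O(\delta_h)$, by the proof of Lemma~\ref{lem:alias}(a).
Gradient descent obtains its gain from aliased labels alone.
\end{remark}

\section{Conclusion}

In the model studied here, what a neural operator learns from a solver depends on the training time and the sample size.
When aliasing dominates the solver error, $(q-1)d<4$, and there are enough samples, gradient descent first approaches the PDE.
It moves to the scheme after about $\eps_h^{-2}$ steps.
During this move the test error against the solver falls, while the error against the PDE rises.
A validation set produced by the same solver would therefore favor the later, less accurate network.

The proofs rely on periodic uniform meshes, random-phase inputs and the kernel regime, and the required width is not optimized.
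They do not cover networks that learn features, or the unrolled architecture of \cite{zhang2026}.
It also remains open whether the network in Theorem~\ref{thm:phases}(iii), which fits its training data, can be more accurate than the solver.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:flow}}\label{app:flow}

(a) By the comparison principle, solutions with values in $[y_-,y_+]$ at time zero stay in that interval.
By Duhamel's formula and Gronwall's inequality, a complex perturbation of size $\delta_0$ stays below $1$ on $[0,T]$ if $\delta_0$ is small.
On short time intervals the Picard iterates are polynomial in the data and converge uniformly.
This gives holomorphy.

(b) Let $y$ be the linearized solution with data $f$, or the difference of the solutions with data $u+f$ and $u$.
In both cases $y_t=\nu\Delta y+Wy$ with $W$ bounded. Gronwall's inequality gives
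\[
\norm{y(t)-e^{\nu t\Delta}f}\le C\int_0^T\norm{e^{\nu t'\Delta}f}\,dt' .
\]
For $f=e_k$ the right side is $O(\langle k\rangle^{-2})$.
In general it is $O(\norm f_{H^{-1}})$, because $\int_0^T\norm{e^{\nu t\Delta}f}^2dt\le C\norm f_{H^{-1}}^2$.
This proves the first two bounds, and also
\[
\int_0^T\norm{y(t)}^2dt+\sup_{T/2\le t\le T}\norm{y(t)}^2\le C\norm f_{H^{-1}}^2 .
\]
The Taylor remainder solves the linearized equation with zero data and a source of size $O(|y|^2)$, where $y$ is the difference of the solutions.
The kernel of the linearized propagator is bounded by a constant times the heat kernel.
At time $T$ the remainder therefore has norm at most $C\int_0^T(T-t)^{-d/4}\norm{y(t)}^2dt$.
Since $d\le3$, this is at most $C\norm f_{H^{-1}}^2$.

(c) For bounded $v$, the Moser product inequality gives $\norm{g(v)}_{H^r}\le C(1+\norm v_{H^r})$.
Gronwall's inequality then bounds $v(t)$ in $H^s$.
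For $s<r<s+2$, the heat semigroup maps $H^s$ to $H^r$ with norm at most $Ct^{-(r-s)/2}$, which is integrable in $t$.
Duhamel's formula gives the claim.

(d) Apply Lemma~\ref{lem:backward} to the function $y$ in (b). \qed

\subsection{Proof of Lemma \ref{lem:consistency}}\label{app:consistency}

Choose $\delta_1$ so small that the data lie in $\calU$.
Let $v$ be the exact solution, $P_N$ the orthogonal projection onto $\calP_N$, and $t_j=j\dt$.
Let $\norm f_A$ be the sum of the moduli of the Fourier coefficients of $f$.
Since $s>d/2$, we have $\norm{v(t)}_A\le C_1$.
Put $\vartheta(t)=t^{-(r-s)_+/2}$, which is integrable on $(0,T)$.

\emph{Linear part.}
Let $a=1-\dt\,d_h(k)$ and $b=e^{-\nu\dt|k|^2}$.
The CFL condition gives $\dt|k|^2\le C$ and $\max\{|a|,b\}\le e^{-c\dt|k|^2}$.
Since $p\ge2$, we also have $\dt|k|^2\le C(h|k|)^p$.
Hence $|a-b|\le C\dt|k|^2(h|k|)^p$.
As $h|k|\le C$ on $\Lambda$, it follows that
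\begin{equation}\label{eq:symbol}
|a^j-b^j|\le C(h|k|)^re^{-ct_j|k|^2}.
\end{equation}

\emph{Nonlinear part.}
For $f$, and for $f_1,f_2\in\calP_N$, all bounded in $\norm\cdot_A$, we have
\begin{equation}\label{eq:nonlinear}
\norm{g_h(P_Nf)-P_Ng(f)}\le Ch^r\norm f_{H^r},\qquad\norm{g_h(f_1)-g_h(f_2)}\le C\norm{f_1-f_2}.
\end{equation}
Indeed, a tuple $(k_1,\dots,k_j)$ contributes a multiple of $e_{[k_1+\dots+k_j]}$ to each of $g_h(P_Nf)$ and $P_Ng(f)$.
The two multipliers differ by at most $C(h\max_i|k_i|)^r$.
This follows from the bound on $M_h-1$ when all $|k_i|_\infty<N/(2q)$, and from boundedness otherwise.
Both multipliers vanish unless $|k_1+\dots+k_j|_\infty\le qN$, so each output mode receives a bounded number of aliases.
Young's convolution inequality gives the first estimate.
The second follows in the same way from the boundedness of $M_h$.

\emph{Accumulated error.}
Put $B=I-\dt D_h$, which is a contraction in $L^2$, and $\mathrm e_j=\norm{U^j-P_Nv(t_j)}$.
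Subtracting the continuous Duhamel formula from the discrete one gives
\[
U^j-P_Nv(t_j)=(B^j-e^{\nu t_j\Delta})u+\sum_{i<j}\int_{t_i}^{t_{i+1}}(T_1+T_2+T_3)\,dt,
\]
where
\begin{align*}
T_1&=B^{j-1-i}\bigl(g_h(U^i)-g_h(P_Nv(t))\bigr),\\
T_2&=B^{j-1-i}\bigl(g_h(P_Nv(t))-P_Ng(v(t))\bigr),\\
T_3&=\bigl(B^{j-1-i}-e^{\nu(t_j-t)\Delta}\bigr)P_Ng(v(t)).
\end{align*}
Assume that $\norm{U^i}_A\le C_1+1$ for $i<j$.
By \eqref{eq:symbol}, the initial term is at most $Ch^r\vartheta(t_j)$.
The multiplier in $T_3$ is at most $C(h|k|)^r+C\dt|k|^2\le C(h|k|)^r$.
Hence \eqref{eq:nonlinear} and Lemma~\ref{lem:flow}(c) give $\norm{T_2}+\norm{T_3}\le Ch^r\vartheta(t)$.
Also $\norm{T_1}\le C\mathrm e_i+C\int_{t_i}^{t_{i+1}}\norm{v_t}$, and $\norm{v_t}$ is integrable by Lemma~\ref{lem:flow}(c) with index $2$.
Therefore
\[
\mathrm e_0=0,\qquad \mathrm e_j\le Ch^r\vartheta(t_j)+C\dt\sum_{i<j}\mathrm e_i .
\]
The discrete Gronwall inequality gives $\mathrm e_j\le Ch^r\vartheta(t_j)$.

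This holds in particular for $r=\min\{s,2\}>d/2$, where $\vartheta=1$.
Then $\norm{U^j-P_Nv(t_j)}_A\le N^{d/2}\mathrm e_j\le1$ for small $h$, which closes the induction.
Finally, the bound on $R_h$ and Lemma~\ref{lem:flow}(c) give $\norm{R_hU^{N_t}-v(T)}\le Ch^r$. \qed

\subsection{Proof of Lemma \ref{lem:width}}\label{app:width}

Fix the sample, and let $\mu_m$ be its empirical measure.
Put $\delta=h^{\gamma+2}$ and $B=P^{1/20}$.
For large $C_*$, the numbers $\tau$, $\dim Y_h$ and $N_s^d+1$ are at most $B$.
With probability at least $1-C/P$, all initial vectors $c_i^0,w_i^0$ have length at most $B$.
Only pairs of modes with $|k+k'|\ge N_s$ contribute to the quadrature error of the sensor grid. Hence
\begin{equation}\label{eq:sensors}
z(\theta)\cdot z(\theta')=X(\theta-\theta')+O(N_s^{d-\gamma}).
\end{equation}

Let $r_j=\calG_j-G_h$. By Lemma~\ref{lem:alias}(a), $\norm{r_0}_m\le C_2$.
As long as $\norm{r_j}_m\le3C_2$, each step moves each $c_i$ and $w_i$ by at most $CBP^{-1/2}$.
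These vectors then stay within $\zeta=C\tau BP^{-1/2}\le CP^{-2/5}$ of their initial values.

Write $z=z(\theta)$ and $z'=z(\theta')$. One gradient step is exactly
\[
\calG_{j+1}(\theta)=\calG_j(\theta)-\frac\eta m\sum_lK_j(\theta,\theta^l)\,r_j(\theta^l),
\]
where
\[
K_j(\theta,\theta')=\frac1P\sum_i\Bigl(\relu(w_i^{j+1}\cdot z)\relu(w_i^j\cdot z')\,I+\alpha_i\,1_{\{w_i^j\cdot z'>0\}}\,(z\cdot z')\,c_i^j\otimes c_i^j\Bigr).
\]
Here $\alpha_i\in[0,1]$ is the slope of $\relu$ between $w_i^j\cdot z$ and $w_i^{j+1}\cdot z$.
Let $K^{\rm in}$ be the same expression at the initial parameters, with $\alpha_i=1_{\{w_i^0\cdot z>0\}}$.

Let $\vartheta(\theta)$ be the fraction of neurons with $|w_i^0\cdot z|\le\zeta|z|$. Then $\E\vartheta(\theta)^2\le\zeta$.
The other neurons do not change their activation at $z$.
For every $j$ under consideration we therefore have
\[
\norm{K_j-KI}\le\Xi(\theta,\theta'):=CB^2\bigl(\zeta+\vartheta(\theta)+\vartheta(\theta')\bigr)+\norm{K^{\rm in}-KI}
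\]
in the operator norm on $Y_h$.
The matrix $K^{\rm in}$ is an average of $P/2$ independent matrices with mean $|z||z'|\,\kappa\bigl(z\cdot z'/(|z||z'|)\bigr)I$.
Its variance in the Frobenius norm is at most $C(\dim Y_h)^2/P$.
By \eqref{eq:sensors} and the H\"older continuity of $\kappa$,
\[
\E\,\Xi(\theta,\theta')^2\le C\bigl(P^{-1/5}+N_s^{d-\gamma}\bigr)\le C\delta^4\tau^{-4}
\]
if $C_*$ is large.
By Markov's inequality, with probability at least $1-C\delta^2$, the norms of $\Xi$ in $L^2(\mu\times\mu_m)$ and in $L^2(\mu_m\times\mu_m)$ are both at most $\delta\tau^{-2}$.

On this event, each network step is the step \eqref{eq:kgd} plus a defect of size at most $\delta\tau^{-2}\norm{r_j}_m$, in both $\norm\cdot_\mu$ and $\norm\cdot_m$.
On the sample, the step \eqref{eq:kgd} multiplies the residual by the contraction $I-\eta\bK$.
Thus $\norm{r_{j+1}}_m\le(1+\delta\tau^{-2})\norm{r_j}_m$, and the bound $\norm{r_j}_m\le3C_2$ holds for all $j\le\tau$ by induction.
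Let $F_j$ be the iterates \eqref{eq:kgd} for $f=G_h$.
Summing the defects gives $\norm{\calG_j-F_j}_m\le C\delta/\tau$ for $j\le\tau$.
Since $|K|\le1$, each step increases $\norm{\calG_j-F_j}_\mu$ by at most $C\delta/\tau$.
Hence $\norm{\calG_\tau-F_\tau}_\mu\le C\delta$. \qed

\end{document}
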